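\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\bomega}{\boldsymbol{\omega}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bLam}{\boldsymbol{\Lambda}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bzero}{\mathbf{0}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{A Short Barrier Proof and a Corrected Gain Bound for
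Explicit Attitude Control with Reaction Wheel Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short safety proof, under a corrected gain bound, for the reaction wheel attitude controller of Urrios, Vazquez and Pacheco-Ramos. As in their work, the total angular momentum is assumed smaller than the capacity of one wheel. A logarithmic barrier and one completion of the square replace their asymptotic case analysis. The correction is unavoidable: their momentum theorem is false as stated, because two wheels can approach the limit together and violate it. Our bound equals theirs for diagonal inertia, covers their regulation simulations, and is the best possible in terms of the principal moments alone. The torque limit and global asymptotic stability (GAS), understood for solutions of the switched closed loop, are proved on their entire gain range, with exponential convergence. The argument extends to tracking under explicit conditions on the reference and the feedforward torque.
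\end{abstract}

\section{Introduction}

A reaction wheel controller has to bring the spacecraft to its target attitude while each wheel obeys a momentum limit $h_{\max}$ and a torque limit $u_{\max}$. The classical Lyapunov laws~\cite{wen,tsiotras} do not account for these limits. Three lines of work on enforcing them bear on this paper.

\smallskip
\noindent\textbf{Online optimization (both limits, not explicit).}
Alipour Shahraki and Lessard~\cite{shahraki} impose the limits in a quadratic program, with a slack variable in the Lyapunov decrease condition.

\smallskip
\noindent\textbf{Barrier Lyapunov functions (explicit, state limits).}
These methods keep the state inside a set by bounding a function that blows up on its boundary~\cite{tee2009}. Our barrier is a weighted version of the integral barrier of Tee and Ge~\cite{tee2012}, up to terms independent of the constrained variable.

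\smallskip
\noindent\textbf{Scaled momentum feedback (explicit, both limits).}
Urrios, Vazquez and Pacheco-Ramos~\cite{urrios} use a damping term that grows near the momentum limit and is scaled down to fit the torque limit. For any inertia matrix $\bJ\succ0$, total momentum below $h_{\max}$, and proportional gain
\begin{equation}
  0<k_p<\frac{u_{\max}}{\sqrt{1+R_{\max}}},\quad
  R_{\max}\triangleq\max_{i\neq j}\Bigl(\frac{J_{ij}}{J_{ii}}\Bigr)^{2},
  \label{eq:old}
\end{equation}
they assert GAS (their Theorem~III.1) and both limits (their Theorem~III.2). Theirs is the only proof we know of. Its main part studies the first time a momentum limit is reached, expands the control near that time, and distinguishes three cases. It assumes that a single wheel reaches the limit at that time.

\smallskip
This paper gives a shorter argument that treats all wheels at once. The damping term is a constant matrix times the gradient of a logarithmic barrier. Completing a square bounds the growth of the barrier, so it cannot blow up in finite time.

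The single-wheel assumption turns out to lose generality. \emph{The momentum claim of~\cite{urrios} is false under~\eqref{eq:old}}, so no proof of it at full strength exists. We prove the stability and torque claims for all $0<k_p<u_{\max}$, which includes~\eqref{eq:old}. We prove the momentum claim, for wheels starting inside their limits, under the additional bound~\eqref{eq:new}, which can be met for every $\bJ$ and adds nothing when $\bJ$ is diagonal. We also recover the single-wheel statement that the argument of~\cite{urrios} does establish under~\eqref{eq:old}.

The saving in length is in the safety proof. For stability, a differential inequality replaces LaSalle's principle, whose standard form does not cover this discontinuous closed loop.

Section~\ref{sec:dyn} fixes the model and Section~\ref{sec:ctrl} proves stability and safety. Section~\ref{sec:track} treats tracking, Section~\ref{sec:sharp} gives the counterexample and the sharpness result, and Section~\ref{sec:concl} concludes.

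\section{Attitude Dynamics}
\label{sec:dyn}

\subsection{Problem Statement}

The spacecraft is a rigid body with inertia $\bJ=\bJ^T\succ0$, whose extreme eigenvalues are $\lambda_{\min}$ and $\lambda_{\max}$. One wheel lies along each of the orthonormal body axes $\be_1,\be_2,\be_3$. The wheel momenta $\bh$ and torques $\bu$ must satisfy $\|\bh\|_\infty<h_{\max}$ and $\|\bu\|_\infty\leq u_{\max}$. Norms without a subscript are Euclidean or spectral.

\subsection{Attitude Representation}

Let $\bomega$ be the body angular velocity and $\bsig$, with $\|\bsig\|\leq1$, the vector of Modified Rodrigues Parameters (MRPs). Then $\dot\bsig=C(\bsig)\bomega$, where
\[
  C(\bsig)=\tfrac14\bigl[(1-\|\bsig\|^2)\bI+2\bsig^\times+2\bsig\bsig^T\bigr].
\]
This matrix has norm $\frac14(1+\|\bsig\|^2)\leq\frac12$, and
\begin{equation}
  \tfrac{d}{dt}\,2\log(1+\|\bsig\|^2)=\bsig^T\bomega.
  \label{eq:mrp}
\end{equation}
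On reaching the unit sphere, $\bsig$ switches to its shadow $-\bsig$. Since it arrives from inside, \eqref{eq:mrp} gives $\bsig^T\bomega\geq0$ on arrival. Hence a switch preserves $\|\bsig\|$ and does not increase $\bsig^T\bomega$.

\subsection{Dynamics and Conservation Law}

With total angular momentum $\bH\triangleq\bJ\bomega+\bh$, the dynamics are
\begin{equation}
  \bJ\dot\bomega=-\bomega\times\bH-\bu,\qquad \dot\bh=\bu.
  \label{eq:dyn}
\end{equation}
Thus $\dot\bH=-\bomega\times\bH$: the vector $\bH$ is fixed in inertial space and has constant norm $H_0$. Given that inertial vector, the state is $(\bsig,\bomega)$. We keep the standing hypothesis of~\cite{urrios}.

\smallskip
\noindent\textbf{Assumption (A1)}: $H_0<h_{\max}$.

\section{Feedback Control Law}
\label{sec:ctrl}

\subsection{Lyapunov Function and Regulation Control Law}

Let $k_d>0$ and $0<k_p<u_{\max}$. The law of~\cite{urrios} is
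\begin{equation}
  \bu=k_p\bsig-s\bz,\qquad s\triangleq\min(1,s_1,s_2,s_3),
  \label{eq:ctrl}
\end{equation}
where $\bD\triangleq\diag\bigl(|h_{\max}^2-h_i^2|^{-1}\bigr)$,
\begin{align}
  \bz&\triangleq-k_d\bJ\bD\bJ\bomega=k_d\bJ\bD(\bh-\bH),
  \label{eq:z}\\
  s_i&\triangleq\bigl(u_{\max}+\sign(z_i)k_p\sigma_i\bigr)/|z_i|,
  \label{eq:si}
\end{align}
and $s_i=+\infty$ if $z_i=0$.

As $r$ increases from $0$, the number $k_p\sigma_i-rz_i$ starts inside $(-u_{\max},u_{\max})$ and first reaches an endpoint at $r=s_i$. Therefore $0<s\leq1$, the torque limit
\begin{equation}
  \|\bu\|_\infty\leq u_{\max}
  \label{eq:torque}
\end{equation}
always holds, and
\begin{equation}
  s<1\ \Longrightarrow\ u_j=-\sign(z_j)u_{\max}\neq0\ \text{ for some } j.
  \label{eq:sat}
\end{equation}

As in~\cite{tsiotras,urrios}, take
\[
  V\triangleq2k_p\log(1+\|\bsig\|^2)+\tfrac12\bomega^T\bJ\bomega.
\]
It is unchanged by switches and lies between two positive multiples of $\|\bsig\|^2+\|\bomega\|^2$. By \eqref{eq:mrp}--\eqref{eq:z},
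\begin{equation}
  \dot V=-k_d\,sQ\leq0,\qquad
  Q\triangleq\textstyle\sum_iD_{ii}(h_i-H_i)^2.
  \label{eq:Vdot}
\end{equation}
In particular, $\bomega$ and $\bh$ stay bounded.

\begin{remark}[Solutions]
\label{rem:sol}
The law is undefined on the null set where some $|h_i|=h_{\max}$. There we let $\bu$ be any convex combination of its limit values, following Filippov~\cite{filippov}. Non-strict inequalities that are affine in $\bu$ and continuous in the state extend to that set by taking limits, so we check them only off it. Solutions have finitely many switches on compact time intervals, and all our statements hold on their whole interval of existence. Only chattering at $\|\bsig\|=1$ could prevent continuation to all $t\geq0$. Like~\cite{urrios}, we understand GAS as a statement about the solutions of the switched system and do not analyze that chattering. Remark~\ref{rem:hyst} shows how to exclude it.
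\end{remark}

\subsection{Stability}

We add a small cross term to $V$, a standard device in attitude control~\cite{wen}.

\begin{theorem}[Global asymptotic stability]
\label{thm:stab}
Assume (A1), $k_d>0$ and $0<k_p<u_{\max}$. For every $\bar V>0$ there is $c>0$ such that all solutions under~\eqref{eq:ctrl} with $V(0)<\bar V$ satisfy $V(t)\leq4V(0)e^{-ct}$. Thus $(\bsig,\bomega)=(\bzero,\bzero)$ is GAS, whether or not the wheels start within their limits.
\end{theorem}

\begin{proof}
Write $a\lesssim b$ if $a\leq Kb$ on the bounded invariant set $\{V<\bar V\}$ for some constant $K$. Let $\delta=(h_{\max}-H_0)/2$. If $|h_i-H_i|\geq\delta$, then $D_{ii}\leq Q/\delta^2$. Otherwise $|h_i|\leq h_{\max}-\delta$, so $D_{ii}\leq1/\delta^2$. Hence
\[
  \|\bz\|\lesssim(1+Q)\|\bomega\|,\qquad
  \frac1s\leq1+\frac{\|\bz\|}{u_{\max}-k_p}\lesssim1+Q.
\]
Since $\bomega$ and $\bh$ are bounded, $\|\bomega\|^2\lesssim\min(1,Q)\lesssim Q/(1+Q)$. It follows that
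\begin{equation}
  \|\bomega\|^2\lesssim sQ,\qquad \|s\bz\|\lesssim\|\bomega\|+sQ.
  \label{eq:diss}
\end{equation}
By \eqref{eq:diss} and Young's inequality, for some constant $K$,
\begin{align*}
  \tfrac{d}{dt}\,\bsig^T\bomega
  &=\bomega^TC\bomega+\bsig^T\bJ^{-1}(s\bz-\bomega\times\bH-k_p\bsig)\\
  &\leq-\frac{k_p}{2\lambda_{\max}}\|\bsig\|^2+KsQ.
\end{align*}
Set $L=V+\eta\,\bsig^T\bomega$. For small $\eta>0$ we have $V/2\leq L\leq2V$ and, by \eqref{eq:Vdot} and \eqref{eq:diss}, $\dot L\leq-cL$ for some $c>0$. Switches do not increase $L$, so $L(t)\leq L(0)e^{-ct}$.
\end{proof}

\subsection{Safety}

In place of~\eqref{eq:old}, we require a positive diagonal matrix $\bLam$ with
\begin{equation}
  \varepsilon\triangleq\|\bLam\bJ^{-1}-\bI\|<1,\qquad
  k_p\leq u_{\max}\sqrt{1-\varepsilon^2}.
  \label{eq:new}
\end{equation}
The matrix $\bLam$ enters only the analysis. For diagonal $\bJ$, the choice $\bLam=\bJ$ gives $\varepsilon=0$. For any $\bJ$, the choice $\bLam=\frac{2\lambda_{\min}\lambda_{\max}}{\lambda_{\min}+\lambda_{\max}}\bI$ gives $\varepsilon=\frac{\lambda_{\max}-\lambda_{\min}}{\lambda_{\max}+\lambda_{\min}}$, and \eqref{eq:new} becomes
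\begin{equation}
  k_p\leq\frac{2\sqrt{\lambda_{\min}\lambda_{\max}}}{\lambda_{\min}+\lambda_{\max}}\,u_{\max}.
  \label{eq:kant}
\end{equation}
This ratio is familiar from the Kantorovich inequality. It is the cosine of the largest angle through which $\bJ$ turns a vector, and its relation to $\varepsilon$ belongs to Gustafson's theory of antieigenvalues~\cite{gustafson}. No result of that theory is needed below.

\begin{theorem}[Constraint satisfaction]
\label{thm:safe}
Assume (A1), $k_d>0$, $0<k_p<u_{\max}$ and~\eqref{eq:new}. Every solution under~\eqref{eq:ctrl} with $\|\bh(0)\|_\infty<h_{\max}$ satisfies $\|\bu(t)\|_\infty\leq u_{\max}$ and $\|\bh(t)\|_\infty<h_{\max}$ at all times.
\end{theorem}

\begin{proof}
The torque limit is~\eqref{eq:torque}. While $\|\bh\|_\infty<h_{\max}$, define
\[
  B\triangleq\sum_{i=1}^3\sum_{\pm}\Lambda_{ii}\,
  \frac{h_{\max}\pm H_i}{2h_{\max}}\,
  \log\frac{2h_{\max}}{h_{\max}\pm h_i}.
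\]
The logarithms are positive and each weight $h_{\max}\pm H_i$ is at least $h_{\max}-H_0>0$. Thus $B\to\infty$ if $\|\bh\|_\infty\to h_{\max}$. Differentiation gives
\[
  \nabla_{\bh}B=\bLam\bD(\bh-\bH)=k_d^{-1}\bLam\bJ^{-1}\bz.
\]
Each weight changes at a relative rate of at most $\kappa\triangleq H_0\sup_t\|\bomega\|/(h_{\max}-H_0)$, so
\[
  \dot B\leq\kappa B+k_d^{-1}\,\bu^T\bLam\bJ^{-1}\bz.
\]
Now complete the square, using $\bu+s\bz=k_p\bsig$:
\begin{align}
  2s\,\bu^T\bLam\bJ^{-1}\bz
  &\leq2\bu^T(s\bz)+2\varepsilon\|\bu\|\,\|s\bz\|\notag\\
  &\leq\|\bu+s\bz\|^2-(1-\varepsilon^2)\|\bu\|^2\notag\\
  &\leq k_p^2-(1-\varepsilon^2)\|\bu\|^2.
  \label{eq:key}
\end{align}
The last line is at most $k_p^2$. When $s<1$ it is at most $0$ by~\eqref{eq:new}, since then $\|\bu\|\geq u_{\max}$ by~\eqref{eq:sat}. Hence
\[
  \dot B\leq\kappa B+k_p^2/(2k_d).
\]
Switches do not affect $B$. By Gr\"onwall's inequality $B$ is bounded on bounded time intervals, so no wheel reaches its limit.
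\end{proof}

\begin{remark}[Keeping the original gain range]
A small change of the law removes the restriction on $k_p>0$. Choose $\bar k\in(0,u_{\max})$ satisfying~\eqref{eq:new} in place of $k_p$, and put $k(r)=\min(k_p,\bar k/r)$. Replace $k_p\bsig$ by $k(\|\bsig\|)\bsig$ in \eqref{eq:ctrl} and~\eqref{eq:si}, and the first term of $V$ by $\int_0^{\|\bsig\|}4rk(r)(1+r^2)^{-1}dr$. Then \eqref{eq:Vdot} persists, the proportional term has norm at most $\bar k$, and $\min(k_p,\bar k)\leq k\leq k_p$. Both proofs use nothing else about that term, so both conclusions hold.
\end{remark}

\begin{remark}[Hysteresis]
\label{rem:hyst}
As in~\cite{martins}, one may switch at $\|\bsig\|=r>1$, to $-\bsig/r^2$. Neither $V$ nor $\bsig^T\bomega$ increases at such a switch, so both proofs apply with $rk_p$ in place of $k_p$ in the gain conditions. Between switches $\|\bsig\|$ must climb from $1/r$ to $r$ at bounded speed. Every solution then extends to all $t\geq0$.
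\end{remark}

\section{Extension to Attitude Tracking}
\label{sec:track}

Let $\bsig_e$ be the MRP of the attitude relative to a reference with angular velocity $\bomega_d$. Let $\bR(\bsig_e)$ be the corresponding rotation and $\bomega_e=\bomega-\bR(\bsig_e)\bomega_d$. Then $\dot\bsig_e=C(\bsig_e)\bomega_e$ and
\[
  \bJ\dot\bomega_e=\bxi-\bu,\qquad
  \bxi\triangleq-\bomega\times\bH-\bJ\tfrac{d}{dt}\bigl(\bR(\bsig_e)\bomega_d\bigr).
\]
The tracking law of~\cite{urrios} is \eqref{eq:ctrl}, \eqref{eq:si} with $k_p\bsig_e+\bxi$ in place of $k_p\bsig$ and $\bz_e=-k_d\bJ\bD\bJ\bomega_e$ in place of $\bz$.

\begin{proposition}[Tracking stability and safety]
Let $k_p,k_d>0$, and let $\bar k\in(0,u_{\max})$ satisfy~\eqref{eq:new} in place of $k_p$. Suppose that $\|\bh(0)\|_\infty<h_{\max}$ and
\begin{enumerate}
  \item[(A2)] $\bar h_d\triangleq H_0+\lambda_{\max}\sup_t\|\bomega_d\|<h_{\max}$,
  \item[(A3$'$)] $k_p+\|\bxi(t)\|\leq\bar k$ along the solution.
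\end{enumerate}
Then both limits hold at all times and $(\bsig_e,\bomega_e)$ decays exponentially.
\end{proposition}

\begin{proof}
Put $\bh_d=\bh+\bJ\bomega_e=\bH-\bJ\bR(\bsig_e)\bomega_d$. Then
\begin{gather*}
  \|\bh_d\|\leq\bar h_d,\qquad \dot\bh_d=\bxi,\qquad
  \bz_e=k_d\bJ\bD(\bh-\bh_d),\\
  \|\bu+s\bz_e\|\leq\bar k,\qquad
  \bJ\dot\bomega_e=s\bz_e-k_p\bsig_e.
\end{gather*}
Thus \eqref{eq:torque}--\eqref{eq:Vdot} hold with $(\bsig_e,\bomega_e,\bz_e,\bh_d)$ in place of $(\bsig,\bomega,\bz,\bH)$. The proof of Theorem~\ref{thm:safe} applies with $\kappa=\bar k/(h_{\max}-\bar h_d)$ and with $\bar k$ in~\eqref{eq:key}. The proof of Theorem~\ref{thm:stab} applies with the margins $h_{\max}-\bar h_d$ and $u_{\max}-\bar k$, and with no gyroscopic term.
\end{proof}

\section{Counterexample and Sharpness}
\label{sec:sharp}

We return to regulation and examine what~\eqref{eq:old} does and does not guarantee. The preceding proofs do not depend on this section.

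\subsection{One Wheel at the Limit}

The following statement is what the momentum argument of~\cite{urrios} establishes. An orthogonality relation merges its three cases.

\begin{proposition}[No wheel saturates alone]
\label{prop:one}
Assume (A1), $k_d>0$, \eqref{eq:old} and $\|\bh(0)\|_\infty<h_{\max}$. If a momentum limit is first reached at time $T$, at least two wheels reach it at $T$.
\end{proposition}

\begin{proof}
Suppose that only wheel~1 does, say with $h_1(T)=h_{\max}$; the other possibilities are symmetric. As $t\uparrow T$, \eqref{eq:z} and (A1) give $z_1\to+\infty$ and $\theta_j\triangleq z_j/z_1\to J_{1j}/J_{11}$. Near $T$ we therefore have $s<1$ and, by~\eqref{eq:old}, $k_p\|\be_j-\theta_j\be_1\|<u_{\max}$ for every $j$. Take $j$ from~\eqref{eq:sat}. Since $\be_j-\theta_j\be_1$ is orthogonal to $\bz$,
\[
  \theta_ju_1=u_j-k_p(\be_j-\theta_j\be_1)^T\bsig.
\]
The right side has the sign of $u_j$, which is opposite to that of $\theta_j$. So $\dot h_1=u_1<0$ just before $T$, a contradiction.
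\end{proof}

\subsection{Two Wheels at the Limit}

\begin{proposition}[A necessary gain bound]
\label{prop:two}
Fix $j$ and put $\bx=\bJ^{-1}\be_j$. If $k_d>0$ and $u_{\max}x_j/\|\bx\|<k_p<u_{\max}$, then some initial state with $H_0=0$ and $\|\bh(0)\|_\infty<h_{\max}$ leads to $\|\bh\|_\infty>h_{\max}$, before any switch occurs.
\end{proposition}

\begin{proof}
Take $\bH=\bzero$, so that $\bomega=-\bJ^{-1}\bh$ and $\bx^T\bz=k_dD_{jj}h_j$. The function $F=\sum_{i\neq j}x_ih_i$ has derivative $\bx^T\bu-x_ju_j$, and $x_j>0$. Hence
\begin{equation}
  \dot F\geq k_p\bx^T\bsig-x_ju_{\max}-k_dD_{jj}|h_j|.
  \label{eq:F}
\end{equation}
The right side does not involve the other two wheels. Choose $h_j(0)=0$ and $\bsig(0)$ along $\bx$, with $\|\bsig(0)\|<1$, so that its initial value is some $2c>0$.

While $\bh$ is in the cube $\|\bh\|_\infty\leq h_{\max}$, the rates $\dot\bsig$ and $\dot h_j$ are bounded independently of the initial state. So there is $\tau>0$, independent of the other two entries of $\bh(0)$, such that $\|\bsig\|<1$ and $\dot F\geq c$ until time $\tau$ or until $\bh$ leaves the cube. Choose those entries in $(-h_{\max},h_{\max})$ so that $F(0)+c\tau$ exceeds the maximum of $F$ on the cube. Then $\bh$ leaves the cube by time $\tau$.
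\end{proof}

\subsection{An Explicit Counterexample}
\label{sec:example}

Take $h_{\max}=u_{\max}=k_d=1$, $k_p=0.9$ and
\[
  \bJ=\begin{pmatrix}3&-1&-1\\-1&3&-1\\-1&-1&3\end{pmatrix}.
\]
The principal moments $1,4,4$ are those of a physical body. Here $R_{\max}=1/9$, so \eqref{eq:old} reads $k_p<3/\sqrt{10}\approx0.949$ and is satisfied. Start from
\[
  \bsig(0)=(0.4,\,0.4,\,0.8)^T,\quad
  \bh(0)=(0.9999,\,0.9999,\,0)^T,
\]
with $\bomega(0)=-\bJ^{-1}\bh(0)$, so that $H_0=0$. Initially $\bz$ is a large positive multiple of $(1,1,-1)^T$ and $s=s_3$, which gives
\[
  s\bz=0.28\,(1,1,-1)^T,\qquad \bu=(0.08,\,0.08,\,1)^T.
\]
The torque limit of the third wheel cuts the damping so much that both nearly saturated wheels are driven toward their limits.

To confirm the violation, suppose that $\|\bh\|_\infty\leq1$ on $[0,0.01]$. Then $\|\dot\bsig\|\leq\sqrt3/2<1$ and $|\dot h_3|\leq1$, so $\|\bsig-\bsig(0)\|\leq0.01$ and $|h_3|\leq0.01$. As $\|\bsig(0)\|<0.98$, no switch occurs. Since $4\bJ^{-1}\be_3=(1,1,2)^T$, inequality~\eqref{eq:F} yields
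\begin{align*}
  \dot h_1+\dot h_2
  &\geq0.9(\sigma_1+\sigma_2+2\sigma_3)-2-\frac{4|h_3|}{1-h_3^2}\\
  &\geq0.16-0.023-0.041>0.09.
\end{align*}
Thus $h_1+h_2>1.9998+0.0009>2$ at $t=0.01$, a contradiction.

This disproves the momentum claim of \cite[Theorem~III.2]{urrios}. With $\bomega_d=\bzero$ the example has $\bxi=\bzero$, so it also disproves that of \cite[Proposition~IV.1]{urrios}.

\subsection{Sharpness of the Corrected Bound}

\begin{corollary}[Optimal bound for given principal moments]
Fix the principal moments, $k_d>0$ and $0<k_p<u_{\max}$. Law~\eqref{eq:ctrl} respects the momentum limit for every orientation of the wheel frame, and every initial state with (A1) and $\|\bh(0)\|_\infty<h_{\max}$, if and only if \eqref{eq:kant} holds.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:safe}. If \eqref{eq:kant} fails, then $a=\lambda_{\min}$ is smaller than $b=\lambda_{\max}$. Let $\bv_a,\bv_b$ be corresponding unit eigenvectors, and mount the third wheel along
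\[
  \be_3=(\sqrt a\,\bv_a+\sqrt b\,\bv_b)/\sqrt{a+b}.
\]
Then $\bx=\bJ^{-1}\be_3$ has $x_3=2/(a+b)$ and $\|\bx\|=1/\sqrt{ab}$, so Proposition~\ref{prop:two} applies.
\end{proof}

The simulations in~\cite{urrios} use principal moments $15,10,8$ and $k_p\leq0.95\,u_{\max}$. Since $2\sqrt{120}/23>0.952$, Theorem~\ref{thm:safe} covers every regulation gain tested there.

For one fixed non-diagonal $\bJ$, our sufficient and necessary bounds need not coincide. For the matrix of Section~\ref{sec:example}, \eqref{eq:kant} gives safety for $k_p\leq0.8$, while Proposition~\ref{prop:two} gives a violation for $\sqrt{2/3}<k_p<1$, where $\sqrt{2/3}\approx0.816$.

\section{Conclusion}
\label{sec:concl}

Under (A1), the controller of~\cite{urrios} is GAS in the sense of Remark~\ref{rem:sol} and obeys the torque limit for all $k_d>0$ and $0<k_p<u_{\max}$. The original gain bound prevents a single wheel from saturating first, but not two together. Under the corrected bound~\eqref{eq:new}, one barrier inequality keeps all wheels inside their limits, provided they start there. The exact gain threshold for a general fixed inertia matrix remains to be determined.

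\end{document}
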